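\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the LMI Criterion for Tracking Admissible Biasing
Attacks on Distributed Estimation Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deghat, Ugrinovskii, Shames and Langbort constructed detectors of biasing
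attacks for a network observing a linear time-invariant plant under square
integrable disturbances. If certain coupled linear matrix inequalities are
feasible, their detectors track all admissible attacks with a square
integrable error. If also the attack model has unit static gain, the error
tends to zero for a constant bias with an exponentially decaying transient.
This note gives a shorter, self-contained proof with the same hypotheses and
the same gains. It needs only a Lyapunov calculation for the unforced error
system and an elementary convolution estimate. Dissipation inequalities and
$H_\infty$ bounds are not used. The accompanying $H_\infty$ bound is then
recovered by one further substitution.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Observers that exchange their estimates can reconstruct the state of a plant
which none of them could reconstruct alone. The same exchange lets a bias
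introduced at one node spread to the others. It is therefore useful to know
which nodes have been tampered with, and what signals have been injected
there.

Distributed observers with guaranteed $H_\infty$ performance were designed
in \cite{U,UL} by means of coupled linear matrix inequalities (LMIs) and
vector dissipativity \cite{HCN}. A distributed method for solving such LMIs
is given in \cite{WLUA}. Bias injection is one of the attack scenarios
formalized in \cite{TSSJ}.

Deghat, Ugrinovskii, Shames and Langbort \cite{DUSL16,DUSL} brought these
subjects together by attaching an attack detector to each observer. Their
main result \cite[Theorem~2]{DUSL} states that, when a set of coupled LMIs is
feasible, the detector outputs track all admissible attacks. The proof has
three stages. The LMIs are first converted into vector dissipation
inequalities, using four completions of squares and a matrix identity for the
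gains \cite[Lemma~2]{DUSL}. These inequalities give internal stability and an
$H_\infty$ bound \cite[Lemma~1]{DUSL}. Tracking is then deduced from that
bound \cite[Theorem~1]{DUSL}, the pointwise limit requiring in addition a
derivative estimate and the final value theorem. This is the only proof of
the theorem known to us. Ugrinovskii \cite{U17,U19} obtained related tracking
results for time-varying plants. They use different hypotheses and gains,
based on differential Riccati equations, and they too are derived through
$H_\infty$ disturbance attenuation.

This note proves \cite[Theorem~2]{DUSL} without passing through disturbance
attenuation. The theorem asserts that an error has finite energy, but does not
say how much. For a time-invariant system this follows from stability, which
can be checked with every input set to zero. The resulting proof has the
following features.
\begin{enumerate}[(a)]
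\item
Each LMI is evaluated once, at a vector whose disturbance entries are zero.
No square is completed and no Schur complement is taken.
\item
One convolution estimate gives both the square integrability and the
pointwise convergence. It also replaces the final value theorem.
\item
No quantitative information is lost. Evaluating the same LMIs at a second
vector gives the $H_\infty$ bound of \cite[Theorem~3]{DUSL}, with the same
constants.
\end{enumerate}

The detector, the attack model, the LMIs and the corrected state estimate
are all taken from \cite{DUSL}. So are the Lyapunov function and the
summation over out-degrees, which go back to \cite{U,UL}. Direct Lyapunov
analysis of a stacked observer error is standard (see, e.g., \cite{HTWS}),
and the convolution estimate is classical \cite{DV}. Our contribution is the
shorter route from the hypotheses to the conclusion.

Section~\ref{sec:background} describes the network, and
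Section~\ref{sec:problem} the attacks and the detector. The main theorem is
stated and proved in Section~\ref{sec:design}. Section~\ref{sec:resilient}
recovers the performance bound, and Section~\ref{sec:conclusion} concludes.

\emph{Notation}: A prime denotes transposition, $\|\cdot\|$ is the Euclidean
norm or the matrix norm it induces, and $\|v\|_P^2=v'Pv$. The operator $\col$
stacks vectors. We write $L_2$ for $L_2[0,\infty)$, with norm $\|\cdot\|_2$,
and $(k*u)(t)=\int_0^tk(t-\tau)u(\tau)\,d\tau$. Inequalities between symmetric
matrices refer to definiteness, $\star$ marks a block determined by symmetry,
and zero blocks have the size required by the context. Differential equations
are understood to hold almost everywhere.

\section{Background: The observer network}\label{sec:background}

The network is a directed graph without self-loops on the nodes
$1,\ldots,N$. Node $i$ receives data from the nodes in
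$\bV_i=\{j_1,\ldots,j_{p_i}\}$. The out-degree $q_j$ is the number of indices
$i$ with $j\in\bV_i$. The plant and the measurements are
\begin{equation}\label{plant}
\dot x=Ax+B\xi,\quad x(0)=x_0\in\mathbf{R}^n,\qquad
y_i=C_ix+D_i\xi+\bar D_i\xi_i .
\end{equation}
Put $w_i=\col(\xi,\xi_i)$, $\bD_i=[D_i~\bar D_i]$ and $\bE_i=\bD_i\bD_i'$. As
in \cite{DUSL}, we assume throughout that $w_i\in L_2$ and $\bE_i>0$.

The observer at node $i$ has given gains $L_i$, $K_i$ and is subject to an
unknown, locally integrable attack input $f_i$:
\begin{gather}
\dot{\hat x}_i=A\hat x_i+L_i\zeta_i+K_i\bar\zeta_i+F_if_i,\qquad
\hat x_i(0)=0,\label{observer}\\
\zeta_i=y_i-C_i\hat x_i,\qquad
\bar\zeta_i=\sum_{j\in\bV_i}H(\hat x_j-\hat x_i).\nonumber
\end{gather}
All matrices are constant, and any number of nodes may be attacked.

\section{Problem formulation}\label{sec:problem}

\subsection{Admissible attacks}

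For each node, fix a proper square transfer function $G_i(s)$ such that
\[
T_i(s)=(sI+G_i(s))^{-1}G_i(s)
\]
is stable. This is the transfer function of the unity feedback loop around
$G_i(s)/s$. It is strictly proper, so its impulse response $k_i$ is an
exponentially decaying function. The input $f_i$ is called \emph{admissible}
if
\[
\nu_i=k_i*f_i-f_i
\]
belongs to $L_2$. In terms of a realization $(\Omega_i,\Gamma_i,\Upsilon_i)$
of $-G_i(s)/s$, the loop equations read
\begin{equation}\label{model}
\dot\epsilon_i=\Omega_i\epsilon_i+\Gamma_i\nu_i,\quad \epsilon_i(0)=0,\qquad
f_i=\Upsilon_i\epsilon_i-\nu_i .
\end{equation}

Pointwise tracking is asserted in \cite{DUSL} for the class $\mathcal F$ of
inputs whose Laplace transform is rational, with all poles in the open left
half-plane except possibly a simple pole at the origin. Such an input is a
constant plus an exponentially decaying function. We treat the larger class
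\begin{equation}\label{bias}
f_i(t)=c_i+g_i(t),\qquad c_i\ \text{constant},\quad g_i\in L_2,\quad
\lim_{t\to\infty}g_i(t)=0 .
\end{equation}
For this part of the result the loop must have unit static gain:
\begin{equation}\label{gain}
T_i(0)=\int_0^\infty k_i(t)\,dt=I .
\end{equation}

\begin{remark}
Condition \eqref{gain} adds nothing to the hypotheses of \cite{DUSL}. Since
\[
I-T_i(s)=\bigl(I+\tfrac1sG_i(s)\bigr)^{-1}=s\,(sI+G_i(s))^{-1},
\]
it is condition (8) of that paper, used there for the same purpose. It holds
automatically if the loop is internally stable, because $(sI+G_i(s))^{-1}$
then has no pole at the origin. It also holds whenever $\mathcal F$ consists
of admissible inputs, because $f_i\equiv c_i$ gives
$\nu_i(t)\to(T_i(0)-I)c_i$.
\end{remark}

\subsection{The attack detector and its error dynamics}

The detector of \cite{DUSL} starts from the zero state and is given by
\begin{equation}\label{detector}
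\begin{aligned}
\dot{\hat e}_i&=(A-L_iC_i)\hat e_i+K_i\sum_{j\in\bV_i}H(\hat e_j-\hat e_i)
 -F_i\varphi_i+\bar L_ir_i+\bar K_i\bar r_i,\\
\dot{\hat\epsilon}_i&=\Omega_i\hat\epsilon_i+\check L_ir_i+\check K_i\bar r_i,
\qquad \varphi_i=\Upsilon_i\hat\epsilon_i,\\
r_i&=\zeta_i-C_i\hat e_i,\qquad
\bar r_i=\bar\zeta_i+\sum_{j\in\bV_i}H(\hat e_j-\hat e_i).
\end{aligned}
\end{equation}
The problem is to choose $\bar L_i$, $\bar K_i$, $\check L_i$, $\check K_i$ so
that the residual $\varphi_i$, denoted $\hat\varepsilon_i$ in \cite{DUSL},
tracks $f_i$.

Adding \eqref{observer} to the first equation of \eqref{detector} shows that
the corrected estimate $\tilde x_i=\hat x_i+\hat e_i$ satisfies
\begin{equation}\label{corrected}
\dot{\tilde x}_i=A\tilde x_i+(L_i+\bar L_i)r_i+(K_i+\bar K_i)\bar r_i
-F_i(\varphi_i-f_i).
\end{equation}
Let $z_i=x-\tilde x_i$, $\delta_i=\epsilon_i-\hat\epsilon_i$ and
$\mu_i=\col(z_i,\delta_i)$. By the definitions,
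\begin{equation}\label{outputs}
r_i=C_iz_i+\bD_iw_i,\qquad \bar r_i=\sum_{j\in\bV_i}H(z_i-z_j),\qquad
\varphi_i-f_i=\nu_i-\Upsilon_i\delta_i .
\end{equation}
Subtract \eqref{corrected} from \eqref{plant}, and the equation for
$\hat\epsilon_i$ from \eqref{model}. This gives
\begin{equation}\label{error}
\dot\mu_i=(\bA_i-\bL_i\bC_i)\mu_i-\bK_i\sum_{j\in\bV_i}(\bH\mu_i-\bH\mu_j)+u_i,
\qquad \mu_i(0)=\col(x_0,0),
\end{equation}
where $u_i=\bB_{1i}\nu_i-(\bB_2+\bL_i\bD_i)w_i$ and
\begin{gather}
\bA_i=\begin{bmatrix}A&-F_i\Upsilon_i\\0&\Omega_i\end{bmatrix},\qquad
\bB_{1i}=\begin{bmatrix}F_i\\ \Gamma_i\end{bmatrix},\qquad
\bB_2=\begin{bmatrix}-B&0\\0&0\end{bmatrix},\nonumber\\
\bC_i=[C_i~~0],\quad \bH=[H~~0],\quad
\bL_i=\begin{bmatrix}L_i+\bar L_i\\ \check L_i\end{bmatrix},\quad
\bK_i=\begin{bmatrix}K_i+\bar K_i\\ \check K_i\end{bmatrix}.\label{partition}
\end{gather}
With $\mu=\col(\mu_1,\ldots,\mu_N)$ and $u=\col(u_1,\ldots,u_N)$, equations
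\eqref{error} take the form $\dot\mu=\Phi\mu+u$ for a constant matrix $\Phi$.

\section{A stability-based analysis of the attack detector}\label{sec:design}

We use the following classical fact, which is proved in the Appendix for
completeness.

\begin{lemma}\label{convolution}
If the matrix function $k$ decays exponentially and $u\in L_2$, then
$k*u\in L_2$ and $(k*u)(t)\to0$ as $t\to\infty$.
\end{lemma}

Fix matrices $\bQ_i=\diag(\tilde Q_i,\check Q_i)\ge0$ and positive constants
$\gamma$, $\alpha_i$, $\pi_i$ such that
\[
\rho=\min_i\,(2\alpha_i-q_i\pi_i)>0 .
\]
The LMIs of \cite{DUSL}, in the variables $\bX_i=\bX_i'>0$ and $\bM_i$,
$i=1,\ldots,N$, are
\begin{equation}\label{LMI}
\Lambda_i=\begin{bmatrix}
\bS_i&\bX_i\bB_{1i}&\bX_i\bB_2\Pi_i&-\bM_i\bH&\cdots&-\bM_i\bH\\
\star&-\gamma^2I&0&0&\cdots&0\\
\star&0&-\gamma^2I&0&\cdots&0\\
\star&0&0&-\pi_{j_1}\bX_{j_1}&\cdots&0\\
\vdots&\vdots&\vdots&\vdots&\ddots&\vdots\\
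\star&0&0&0&\cdots&-\pi_{j_{p_i}}\bX_{j_{p_i}}
\end{bmatrix}<0,
\end{equation}
where $\Pi_i=I-\bD_i'\bE_i^{-1}\bD_i$,
$\tilde{\bA}_i=\bA_i+\bB_2\bD_i'\bE_i^{-1}\bC_i$ and
\[
\bS_i=\bX_i\tilde{\bA}_i+\tilde{\bA}_i'\bX_i+2\alpha_i\bX_i
+p_i(\bM_i\bH+\bH'\bM_i')+\bQ_i-\gamma^2\bC_i'\bE_i^{-1}\bC_i .
\]

\begin{theorem}[{\cite[Theorem~2]{DUSL}}]\label{main}
Let $\bX_i>0$ and $\bM_i$, $i=1,\ldots,N$, satisfy \eqref{LMI}. Let the gains
of the detector \eqref{detector} be determined through \eqref{partition} by
\begin{equation}\label{gains}
\bK_i=-\bX_i^{-1}\bM_i,\qquad
\bL_i=(\gamma^2\bX_i^{-1}\bC_i'-\bB_2\bD_i')\bE_i^{-1}.
\end{equation}
\begin{enumerate}[(i)]
\item
If $f_1,\ldots,f_N$ are admissible, then
$\int_0^\infty\|\varphi_i-f_i\|^2dt<\infty$ for every $i$.
\item
If \eqref{gain} holds at node $i$, then every $f_i$ of the form \eqref{bias},
and in particular every $f_i\in\mathcal F$, is admissible. For such an input
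$\lim_{t\to\infty}\|\varphi_i-f_i\|=0$, whatever admissible inputs act at the
other nodes.
\end{enumerate}
\end{theorem}

\emph{Proof: }
First let $\mu$ be any solution of the unforced system $\dot\mu=\Phi\mu$. By
\eqref{error} and \eqref{gains},
\[
\bX_i\dot\mu_i=(\bX_i\tilde{\bA}_i+p_i\bM_i\bH-\gamma^2\bC_i'\bE_i^{-1}\bC_i)\mu_i
-\sum_{j\in\bV_i}\bM_i\bH\mu_j .
\]
Put $V_i=\mu_i'\bX_i\mu_i$ and
$v_i=\col(\mu_i,0,0,\mu_{j_1},\ldots,\mu_{j_{p_i}})$. Comparing
$\dot V_i=2\mu_i'\bX_i\dot\mu_i$ with the definition of $\bS_i$, we find
\begin{equation}\label{unforced}
v_i'\Lambda_iv_i=\dot V_i+2\alpha_iV_i-\sum_{j\in\bV_i}\pi_jV_j
+\|\mu_i\|_{\bQ_i}^2+\gamma^2\|\bC_i\mu_i\|_{\bE_i^{-1}}^2 .
\end{equation}
The left side is nonpositive and the last two terms are nonnegative. On
summing over $i$, each $\pi_jV_j$ occurs $q_j$ times, so $V=\sum_iV_i$
satisfies $\dot V\le-\rho V$. Since $V$ is a positive definite quadratic form
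in $\mu$, the matrix $e^{\Phi t}$ decays exponentially.

Now let $\mu$ be the actual error under admissible attacks. Then $u\in L_2$ and
\[
\mu(t)=e^{\Phi t}\mu(0)+\int_0^te^{\Phi(t-\tau)}u(\tau)\,d\tau ,
\]
so $\mu\in L_2$ and $\mu(t)\to0$ by Lemma~\ref{convolution}. Hence
$\varphi_i-f_i=\nu_i-\Upsilon_i\delta_i$ lies in $L_2$, which is (i), and it
tends to zero whenever $\nu_i$ does.

Finally, \eqref{bias} and \eqref{gain} give
\[
\nu_i(t)=(k_i*g_i)(t)-g_i(t)-\int_t^\infty k_i(\tau)c_i\,d\tau .
\]
Each term lies in $L_2$ and tends to zero: the first by
Lemma~\ref{convolution}, the second by assumption, and the third because
$k_i$ decays exponentially. This proves (ii).
\hfill$\Box$

\begin{remark}
The second and third block rows and columns of $\Lambda_i$ play no part in
this proof. It is enough that the matrix left after deleting them is negative
semidefinite. Their purpose is to certify the attenuation level $\gamma$ in
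the next section.
\end{remark}

\section{Resilient estimation and the $H_\infty$ bound}\label{sec:resilient}

It is also shown in \cite[Theorem~3]{DUSL} that the corrected estimates
$\tilde x_i$ converge to the plant state and obey an $H_\infty$ bound. The
convergence was obtained along the way in the proof above. The bound follows
by filling in the two zero entries of $v_i$.

\begin{theorem}\label{resilient}
Let the detector be designed as in Theorem~\ref{main}.
\begin{enumerate}[(a)]
\item
Without disturbances and attacks, $x-\tilde x_i\to0$ exponentially for every
$i$.
\item
Under $L_2$ disturbances and admissible attacks, $x-\tilde x_i\to0$ for every
$i$, and
\begin{equation}\label{Hinf}
\sum_{i=1}^N\int_0^\infty\|\mu_i\|_{\bQ_i+\rho\bX_i}^2\,dt
\le\gamma^2\Bigl(\|x_0\|_P^2+\sum_{i=1}^N
\bigl(\|\nu_i\|_2^2+\|w_i\|_2^2\bigr)\Bigr).
\end{equation}
Here $P=\gamma^{-2}\sum_i\bX_i^{11}$, and $\bX_i^{11}$ is the leading
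$n\times n$ block of $\bX_i$.
\end{enumerate}
\end{theorem}

\emph{Proof: }
Since $x-\tilde x_i=z_i$ is a component of $\mu$, only \eqref{Hinf} remains to
be proved. Along \eqref{error}, the vector
$\bar v_i=\col(\mu_i,\nu_i,-\Pi_iw_i,\mu_{j_1},\ldots,\mu_{j_{p_i}})$ satisfies
\begin{equation}\label{forced}
\begin{split}
\bar v_i'\Lambda_i\bar v_i={}&\dot V_i+2\alpha_iV_i-\sum_{j\in\bV_i}\pi_jV_j
+\|\mu_i\|_{\bQ_i}^2\\
&+\gamma^2\bigl(\|\bC_i\mu_i+\bD_iw_i\|_{\bE_i^{-1}}^2
-\|\nu_i\|^2-\|w_i\|^2\bigr);
\end{split}
\end{equation}
see the Appendix. Summing as before gives
\[
\dot V+\sum_i\|\mu_i\|_{\bQ_i+\rho\bX_i}^2
\le\gamma^2\sum_i\bigl(\|\nu_i\|^2+\|w_i\|^2\bigr).
\]
Integrate over $[0,t]$, use $V(t)\ge0$ and $V(0)=\gamma^2\|x_0\|_P^2$, and let
$t\to\infty$.
\hfill$\Box$

Replacing $\bX_i$ by $\lambda_{\min}(\bX_i)I$ on the left of \eqref{Hinf}
gives exactly the bound of \cite[Lemma~1 and Theorem~3]{DUSL}.

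\section{Conclusion}\label{sec:conclusion}

The tracking theorem of \cite{DUSL} follows from the stability of the unforced
error system, and this stability can be read directly from the LMIs. The
argument uses the same feasibility and admissibility assumptions as the
original. It does not address when the LMIs are feasible; necessary
detectability conditions are given in \cite[Theorem~4]{DUSL}.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{convolution}}

Let $\|k(t)\|\le be^{-at}$ with $a>0$. By the Cauchy--Schwarz inequality,
\[
\|(k*u)(t)\|^2\le\frac{b^2}{a}\int_0^te^{-a(t-\tau)}\|u(\tau)\|^2\,d\tau .
\]
The right side has integral $b^2a^{-2}\|u\|_2^2$ over $t\ge0$, and it tends to
zero by dominated convergence.
\hfill$\Box$

\subsection*{Proof of equation \eqref{forced}}

Once $\dot V_i$ is expressed through \eqref{error}, both sides are quadratic
forms in $(\mu,\nu_i,w_i)$. They agree for $\nu_i=0$, $w_i=0$ by
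\eqref{unforced}, so we compare the terms containing $\nu_i$ or $w_i$. Since
$\Pi_i'=\Pi_i=\Pi_i^2$, those on the left are
\begin{equation}\label{extra}
2\mu_i'\bX_i(\bB_{1i}\nu_i-\bB_2\Pi_iw_i)-\gamma^2\|\nu_i\|^2
-\gamma^2w_i'\Pi_iw_i .
\end{equation}
On the right, $\dot V_i$ contributes $2\mu_i'\bX_iu_i$, which by \eqref{gains}
equals
\[
2\mu_i'\bX_i(\bB_{1i}\nu_i-\bB_2\Pi_iw_i)
-2\gamma^2\mu_i'\bC_i'\bE_i^{-1}\bD_iw_i .
\]
The second line of \eqref{forced} contributes
\[
2\gamma^2\mu_i'\bC_i'\bE_i^{-1}\bD_iw_i-\gamma^2\|\nu_i\|^2
-\gamma^2w_i'\Pi_iw_i .
\]
The sum of these two contributions is \eqref{extra}.
\hfill$\Box$

\end{document}
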